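\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\st}{\textnormal{s.t.}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\MCal}{\mathcal{M}}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\s}{\mathbf s}
\newcommand{\sr}{\mathbf r}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\bd}{\mathbf d}
\newcommand{\e}{\mathbf e}
\newcommand{\w}{\mathbf w}
\newcommand{\su}{\mathbf u}
\newcommand{\sv}{\mathbf v}
\newcommand{\p}{\mathbf p}
\newcommand{\q}{\mathbf q}
\newcommand{\ABIP}{\textsf{ABIP}}

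\title{A Short Complexity Proof for the ADMM-Based \\ Interior-Point Method for Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the iteration complexity of \ABIP, the interior point method (IPM) of Lin, Ma, Ye and Zhang whose log-barrier subproblems are solved by the alternating direction method of multipliers (ADMM). Their theorem states that $O(\kappa_A^2\|Q\|^2\varepsilon^{-1}\log(1/\varepsilon))$ ADMM steps bring the barrier parameter below $\varepsilon$, where $Q$ is the matrix of the homogeneous self-dual embedding and $\kappa_A$ is the condition number of $AA^\top$. The existing proof derives a linear rate for each subproblem from the curvature of the barrier. We count the steps directly instead. In a suitable variable, each ADMM step lowers the squared distance to the current central point by at least a fixed multiple of the quantity in the stopping test, and the rescaling between subproblems is a contraction. These two facts give the stronger bound $O(\|Q\|^2/\varepsilon)$, with an explicit constant, for the same algorithm under the same assumptions.
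\end{abstract}

\section{Introduction}
An interior point method (IPM) for a linear program (LP) follows the central path through a sequence of log-barrier subproblems. Usually each subproblem is handled by Newton's method, at the price of a new matrix factorization. Lin, Ma, Ye and Zhang~\cite{LMYZ} proposed to use the alternating direction method of multipliers (ADMM) instead, so that one factorization serves the whole run. Their algorithm, \ABIP, works on the homogeneous self-dual embedding of Ye, Todd and Mizuno~\cite{YTM}, and is a barrier counterpart of the solver \textsf{SCS} of O'Donoghue {\it et al.}~\cite{SCS}. Their main result \cite[Theorem~3.7]{LMYZ} is that the barrier parameter falls below $\varepsilon$ after
\begin{equation}\label{old-bound}
T_{\textsf{IPM}} = O\left(\log\frac1\varepsilon\right) \qquad\text{and}\qquad T_{\textsf{ADMM}} = O\left(\frac{\kappa_A^2\|Q\|^2}{\varepsilon}\log\frac1\varepsilon\right)
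\end{equation}
outer iterations and ADMM steps, respectively. Here $A$ is the constraint matrix, $Q$ is the matrix of the embedding, and $\kappa_A=\lambda_{\max}(A^\top A)/\lambda_{\min}(AA^\top)$.

The proof in \cite{LMYZ} has three stages. The first shows that each inner loop converges monotonically to its central point. The second bounds the iterates of all loops by a contradiction argument, which appeals to the limit of the central path. The third uses this bound to make the barrier strongly convex, estimates the free variables through the rows of $Q$, and arrives at a linear rate. Deng {\it et al.}~\cite{Deng} follow the same plan, and state the same bound, for conic programs. We know of no other proof of \eqref{old-bound}.

The resulting rate is only $1-\Omega(\mu)$ at barrier parameter $\mu$. Is a linear rate needed at all? We show that it is not. An inner loop stops once its squared residual is at most $\mu$, and the squared residuals have a bounded sum, so the loop takes $O(1/\mu)$ steps. This removes the third stage. The second stage reduces to the triangle inequality, because \ABIP\ multiplies its iterate by a fixed factor $\sqrt\gamma<1$ between loops. What remains is a one-step inequality, which follows from the skew-symmetry of $Q$ and the fact that $z\mapsto 1/z$ is decreasing. The argument also saves the factor $\kappa_A^2\log(1/\varepsilon)$.

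The one-step inequality is of a classical kind. ADMM is an instance of Douglas--Rachford splitting, whose iteration map is firmly nonexpansive \cite{LM,EB}, and the consequent $O(1/k)$ rate for the squared residual can be found in He and Yuan~\cite{HY}. O'Donoghue~\cite{ODonoghue} applies this splitting to a homogeneous embedding without a barrier. A related descent inequality already occurs in the proof of \cite[Lemma~3.4]{LMYZ}. The variable we work in is, up to a shift, Minty's parametrization~\cite{Minty}, which Pereira and Goulart~\cite{PG} recently used to study splitting at a fixed barrier parameter. Also recently, Zhou {\it et al.}~\cite{ZCV} used a telescoping inequality of the same kind, along with an error bound, to analyze a barrier version of the primal-dual hybrid gradient method. Our contribution is the observation that the stopping test and the rescaling of \ABIP\ let this one inequality carry the entire analysis.

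\subsection{Notation and Organization}
Bold lower case letters are vectors, $\e$ is the all-ones vector, and $I$ is the identity matrix. We write $\|\cdot\|$ for the Euclidean norm and for the induced matrix norm. In $\su_i^k$, the index $k$ counts outer iterations and $i$ counts inner ones, while $u_j$ is the $j$-th entry of $\su$. Numbered references to \cite{LMYZ} are to its revised version, whose inner stopping test is \eqref{inner-stop} below.

Section~\ref{sec:hsd} recalls the embedding and its central path. Section~\ref{sec:abip} states the algorithm and proves the complexity bound, and Section~\ref{sec:conclusion} concludes. No result of \cite{LMYZ} is used in the proofs.

\section{The Homogeneous and Self-Dual Model}\label{sec:hsd}
Consider the primal-dual pair
\[
(P)\quad \min\ \bc^\top\x \ \ \st\ \ A\x=\bb,\ \x\ge0, \qquad\quad
(D)\quad \max\ \bb^\top\y \ \ \st\ \ A^\top\y+\s=\bc,\ \s\ge0.
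\]
As in \cite{LMYZ}, the only assumption is that $A\in\br^{m\times n}$ has full row rank, so that $\sigma:=\sqrt{\lambda_{\min}(AA^\top)}>0$. Neither problem needs to be feasible. With $\bar\bb=\bb-A\e$, $\bar\bc=\bc-\e$ and $\bar z=\bc^\top\e+1$, let
\[
Q=\begin{bmatrix} 0 & A & -\bb & \bar\bb \\ -A^\top & 0 & \bc & -\bar\bc \\ \bb^\top & -\bc^\top & 0 & \bar z \\ -\bar\bb^\top & \bar\bc^\top & -\bar z & 0\end{bmatrix},\quad
\su=\begin{bmatrix}\y\\ \x\\ \tau\\ \theta\end{bmatrix},\quad
\sv=\begin{bmatrix}\sr\\ \s\\ \kappa\\ \xi\end{bmatrix},\quad
\su^0=\begin{bmatrix}0\\ \e\\ 1\\ 1\end{bmatrix},\quad
\sv^0=\begin{bmatrix}0\\ \e\\ 1\\ -n-1\end{bmatrix}.
\]
Then $Q^\top=-Q$ and $Q\su^0=\sv^0$. Let $J$ be the set of the $n+1$ positions that hold $(\x,\tau)$ in $\su$ and $(\s,\kappa)$ in $\sv$. The log-barrier problem of the embedding, with parameter $t>0$, is
\begin{equation}\label{barrier}
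\begin{array}{ll}
\min & (n+1)\theta-t\sum_{j\in J}\log(u_jv_j)\\[2pt]
\st & Q\su=\sv,\quad \sr=0,\quad \xi=-n-1,\quad u_j,v_j>0\ \ (j\in J).
\end{array}
\end{equation}
Define
\[
\MCal_t=\left\{(\su,\sv):\ \sr=0,\ \ \xi=-n-1,\ \ u_j>0 \text{ and } u_jv_j=t \text{ for all } j\in J\right\}.
\]
A pair in $\MCal_t$ is a \emph{central point} if $Q\su=\sv$. For example, $(\su^0,\sv^0)$ is a central point in $\MCal_1$. To every pair $(\su,\sv)$ we attach the vector
\begin{equation}\label{def-w}
\w=(\y,\ \x-\s,\ \tau-\kappa,\ \theta),
\end{equation}
which inherits the subscripts and superscripts of the pair. On $\MCal_t$, it differs from $\su-\sv$ by the constant vector $(0,0,0,-n-1)$.

We need the classical fact that the central path exists and is bounded. It is quoted without proof in \cite{LMYZ}; we include the standard barrier argument in order to have an explicit constant.

\begin{theorem}[cf.~\cite{Megiddo,YTM}]\label{thm:path}
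For each $t\in(0,1]$, the set $\MCal_t$ contains a central point, and any such point satisfies
\begin{equation}\label{path-bound}
\|\w\|\le 3(n+1)\left(1+\frac{1+\|\bc\|}{\sigma}\right).
\end{equation}
\end{theorem}

\begin{proof}
Every feasible point of \eqref{barrier} has $\su^\top\sv=0$ and $\su^\top\sv^0+\sv^\top\su^0=0$ by skew-symmetry. These two equations and the second block row of $Q\su=\sv$ read
\begin{equation}\label{identities}
\sum_{j\in J}u_jv_j=(n+1)\theta,\qquad \sum_{j\in J}(u_j+v_j)=(n+1)(1+\theta),\qquad A^\top\y=(\tau-\theta)\bc+\theta\e-\s.
\end{equation}
Thus $\theta$ and $\y$ are affine functions of $(u_j,v_j)_{j\in J}$, and the objective equals $\sum_{j\in J}(u_j-t\log u_j+v_j-t\log v_j)$ up to a constant. Its sublevel sets are therefore compact. Since $(\su^0,\sv^0)$ is feasible, a minimizer $(\su,\sv)$ exists. A Lagrange multiplier $\p$ for $\sv-Q\su=0$ satisfies $p_j=t/v_j$ for $j\in J$ and $Q\p=(0,\,t/\x,\,t/\tau,\,-n-1)$, with entrywise division. Hence
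\[
0=(\su-\p)^\top Q(\su-\p)=\sum_{j\in J}\Big(u_j-\frac t{v_j}\Big)\Big(v_j-\frac t{u_j}\Big)=\sum_{j\in J}\frac{(u_jv_j-t)^2}{u_jv_j},
\]
and the minimizer lies in $\MCal_t$. At any central point in $\MCal_t$, \eqref{identities} gives in turn $\theta=t\le1$, $\sum_{j\in J}(u_j+v_j)\le2(n+1)$, and $\sigma\|\y\|\le\|A^\top\y\|\le3(n+1)(1+\|\bc\|)$. These imply \eqref{path-bound}.
\end{proof}

\section{The ADMM-Based Interior-Point Method}\label{sec:abip}
In this section, we first recall \ABIP\ and then bound the number of its steps.

\subsection{The ABIP Method}
Fix $\beta>0$ and $\gamma\in(0,1)$. The $k$-th outer iteration has barrier parameter $\mu^k=\gamma^k\beta$ and applies ADMM to \eqref{barrier} with $t=\mu^k/\beta=\gamma^k$. One ADMM step maps $(\su,\sv)$ to the pair $(\su^+,\sv^+)$ given by
\begin{align}
\tilde\su&=(I+Q)^{-1}(\su+\sv),\label{step-1}\\
\y^+&=\tilde\y,\qquad \theta^+=\tilde\theta,\qquad u_j^+=\tfrac12\left[\tilde u_j-v_j+\sqrt{(\tilde u_j-v_j)^2+4t}\,\right]\quad(j\in J),\label{step-2}\\
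\sv^+&=\sv-\tilde\su+\su^+.\label{step-3}
\end{align}
The matrix $I+Q$ is invertible because $Q$ is skew-symmetric. The inner loop ends as soon as
\begin{equation}\label{inner-stop}
\|Q\su_i^k-\sv_i^k\|^2\le\mu^k.
\end{equation}
Algorithm~\ref{alg} is Algorithm~2 of \cite{LMYZ}, which is the subject of \eqref{old-bound}. We leave out its additional termination test, which can only shorten the run.

\begin{algorithm}[ht]
\caption{\ABIP\ (Lin, Ma, Ye and Zhang~\cite{LMYZ})}\label{alg}
\begin{algorithmic}[1]
\STATE Start from $\mu^0=\beta$ and $(\su_0^0,\sv_0^0)=(\su^0,\sv^0)$.
\FOR{$k=0,1,2,\ldots$}
\STATE $i\leftarrow0$.
\WHILE{\eqref{inner-stop} fails}
\STATE Obtain $(\su_{i+1}^k,\sv_{i+1}^k)$ from $(\su_i^k,\sv_i^k)$ by \eqref{step-1}--\eqref{step-3} with $t=\mu^k/\beta$; \ $i\leftarrow i+1$.
\ENDWHILE
\STATE Put $N_k=i$ and $\mu^{k+1}=\gamma\mu^k$.
\STATE Obtain $(\su_0^{k+1},\sv_0^{k+1})$ from $(\su_{N_k}^k,\sv_{N_k}^k)$ by multiplying $\y,\x,\s,\tau,\kappa,\theta$ by $\sqrt\gamma$, keeping $\sr=0$ and $\xi=-n-1$.
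\ENDFOR
\end{algorithmic}
\end{algorithm}

An ADMM step maps $\MCal_t$ into itself. Indeed, it leaves $\sr$ and $\xi$ unchanged, and $u_j^+$ is the positive root of $z(z-\tilde u_j+v_j)=t$, which says that $u_j^+v_j^+=t$. The rescaling maps $\MCal_t$ into $\MCal_{\gamma t}$ and multiplies $\w$ by $\sqrt\gamma$. Therefore, throughout the run,
\begin{equation}\label{invariants}
(\su_i^k,\sv_i^k)\in\MCal_{\gamma^k}\qquad\text{and}\qquad \w_0^{k+1}=\sqrt\gamma\,\w_{N_k}^k.
\end{equation}

\begin{remark}
Formulas \eqref{step-1}--\eqref{step-3} come from eliminating the ADMM multipliers \cite[Theorem~3.1]{LMYZ}. The analysis below does not depend on this, but it is quick to verify. Let $B$ be $\beta$ times the objective of \eqref{barrier}, set to $+\infty$ where a constraint other than $Q\su=\sv$ fails. Given multipliers $(\p,\q)$, ADMM projects $(\su+\p,\sv+\q)$ onto the graph of $Q$ to get $(\tilde\su,\tilde\sv)$. It then finds the unique $(\su^+,\sv^+)$ such that
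\[
(\p^+,\q^+):=(\p,\q)-(\tilde\su,\tilde\sv)+(\su^+,\sv^+)\quad\text{satisfies}\quad -\beta(\p^+,\q^+)\in\partial B(\su^+,\sv^+).
\]
Suppose that $(\su,\sv)\in\MCal_t$ and $(\p,\q)=(\sv,\su)$. Take $\tilde\su,\su^+,\sv^+$ from \eqref{step-1}--\eqref{step-3} and $\tilde\sv=Q\tilde\su=\su+\sv-\tilde\su$. Then $(\tilde\su,\tilde\sv)$ is the projection, because the remainder $(Q\tilde\su,\tilde\su)$ is orthogonal to the graph. Substitution gives $(\p^+,\q^+)=(\sv^+,\su^+)$, and the inclusion then says exactly that $(\su^+,\sv^+)\in\MCal_t$.
\end{remark}

\subsection{Iteration Complexity Analysis}
The analysis rests on a single lemma, which is the Douglas--Rachford inequality of \cite{LM,EB} written in terms of the residual in \eqref{inner-stop}.

\begin{lemma}\label{lem:descent}
Let $(\su,\sv)\in\MCal_t$, and let $(\su^*,\sv^*)\in\MCal_t$ be a central point. Then the step \eqref{step-1}--\eqref{step-3} satisfies
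\[
\|\w^+-\w^*\|^2\le\|\w-\w^*\|^2-\frac{\|Q\su-\sv\|^2}{1+\|Q\|^2}.
\]
\end{lemma}

\begin{proof}
Put $\bd=\su-\tilde\su$. Then \eqref{step-3} and \eqref{step-1} give
\begin{equation}\label{d}
\w^+=\w-\bd,\qquad (I+Q)\bd=Q\su-\sv.
\end{equation}
Let $\Delta\su=\su-\su^*$ and $\Delta\sv=\sv-\sv^*$, so that $\Delta\su-\Delta\sv=\w-\w^*$. The second equation in \eqref{d} and $Q\su^*=\sv^*$ yield $Q(\Delta\su-\bd)=\Delta\sv+\bd$. Since $Q$ is skew-symmetric,
\[
0=(\Delta\su-\bd)^\top(\Delta\sv+\bd)=\Delta\su^\top\Delta\sv+(\w-\w^*)^\top\bd-\|\bd\|^2.
\]
As $\Delta\sv$ vanishes outside $J$, we have $\Delta\su^\top\Delta\sv=\sum_{j\in J}(u_j-u_j^*)(t/u_j-t/u_j^*)\le0$. Hence $(\w-\w^*)^\top\bd\ge\|\bd\|^2$, and
\begin{equation}\label{fejer}
\|\w^+-\w^*\|^2=\|\w-\w^*\|^2-2(\w-\w^*)^\top\bd+\|\bd\|^2\le\|\w-\w^*\|^2-\|\bd\|^2.
\end{equation}
Finally, \eqref{d} and $\bd^\top Q\bd=0$ give $\|Q\su-\sv\|^2=\|\bd\|^2+\|Q\bd\|^2\le(1+\|Q\|^2)\|\bd\|^2$.
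\end{proof}

By Theorem~\ref{thm:path}, we may fix a central point $(\su_k^*,\sv_k^*)\in\MCal_{\gamma^k}$ for each $k\ge0$, with $(\su_0^*,\sv_0^*)=(\su^0,\sv^0)$, and $R:=\sup_k\|\w_k^*\|$ is at most the right-hand side of \eqref{path-bound}. We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $0<\varepsilon\le\beta$, and stop Algorithm~\ref{alg} at the first index $k=T_{\textsf{IPM}}$ with $\mu^k<\varepsilon$. Whether or not the inner loop with this index is carried out, $T_{\textsf{IPM}}$ and the total number $T_{\textsf{ADMM}}$ of ADMM steps satisfy
\begin{equation}\label{new-bound}
T_{\textsf{IPM}}=1+\left\lfloor\frac{\log(\beta/\varepsilon)}{\log(1/\gamma)}\right\rfloor,\qquad
T_{\textsf{ADMM}}\le\frac{4R^2}{\gamma(1-\gamma)(1-\sqrt\gamma)^2}\cdot\frac{1+\|Q\|^2}{\varepsilon}.
\end{equation}
In particular, $T_{\textsf{ADMM}}=O(\|Q\|^2/\varepsilon)$, and \eqref{old-bound} holds.
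\end{theorem}

\begin{proof}
The formula for $K:=T_{\textsf{IPM}}$ follows from $\mu^k=\gamma^k\beta$. Let $\delta_k=\|\w_0^k-\w_k^*\|$. A step of the $k$-th inner loop is taken only when \eqref{inner-stop} fails. By Lemma~\ref{lem:descent}, it then lowers $\|\w_i^k-\w_k^*\|^2$ by at least $\mu^k/(1+\|Q\|^2)$. So the loop is finite, and
\[
N_k\le\frac{(1+\|Q\|^2)\,\delta_k^2}{\mu^k},\qquad \|\w_{N_k}^k-\w_k^*\|\le\delta_k.
\]
By \eqref{invariants} and the triangle inequality,
\[
\delta_{k+1}=\|\sqrt\gamma\,\w_{N_k}^k-\w_{k+1}^*\|\le\sqrt\gamma\,(\delta_k+R)+R\le\sqrt\gamma\,\delta_k+2R.
\]
Since $\delta_0=0$, induction gives $\delta_k\le2R/(1-\sqrt\gamma)$ for all $k$. Therefore
\[
T_{\textsf{ADMM}}\le\sum_{k=0}^KN_k\le\frac{4R^2(1+\|Q\|^2)}{(1-\sqrt\gamma)^2}\sum_{k=0}^K\frac1{\mu^k}\le\frac{4R^2(1+\|Q\|^2)}{(1-\sqrt\gamma)^2}\cdot\frac1{(1-\gamma)\mu^K},
\]
and $\mu^K=\gamma\mu^{K-1}\ge\gamma\varepsilon$ proves \eqref{new-bound}. The last assertion follows from $\kappa_A\ge1$ and $\|Q\|\ge\|\sv^0\|/\|\su^0\|\ge1$.
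\end{proof}

If $\varepsilon>\beta$, no ADMM step is taken at all, since $N_0=0$.

\begin{corollary}
The run in Theorem~\ref{thm:main} takes $O(n^3+n^2\|Q\|^2/\varepsilon)$ arithmetic operations and square roots.
\end{corollary}

\begin{proof}
Since $m\le n$, factorizing $I+Q$ once costs $O(n^3)$. After that, each ADMM step, stopping test and rescaling costs $O(n^2)$.
\end{proof}

\begin{remark}
Our $O(\cdot)$ hides nothing that \eqref{old-bound} does not. The constant in the bound on $T_{\textsf{ADMM}}$ depends only on $\gamma$ and $R$. The constant in \eqref{old-bound} depends on $\gamma$ and grows linearly with the number $D$ of \cite[Lemma~3.5]{LMYZ}. That number bounds $\|\su_k^*\|^2+\|\sv_k^*\|^2$ for all $k$, and so $R^2\le D$. If $R$ is expressed through the data, then \eqref{path-bound} and $1/\sigma=\sqrt{\kappa_A}/\|A\|$ give
\[
R^2\le9(n+1)^2\left(1+\frac{1+\|\bc\|}{\|A\|}\right)^2\kappa_A.
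\]
The constant $C_3$ of \cite[Lemma~3.6]{LMYZ} also involves $1/\|\bar\bb\|^2$, whereas \eqref{new-bound} remains valid when $\bar\bb=0$.
\end{remark}

\begin{remark}
The proof also covers over-relaxation \cite[Section~4.2]{LMYZ}, in which $\tilde\su$ is replaced by $\alpha\tilde\su+(1-\alpha)\su$ in \eqref{step-2} and \eqref{step-3}, provided that $0<\alpha<2$. Then \eqref{invariants} still holds, $\w^+=\w-\alpha\bd$, and the decrease in \eqref{fejer} becomes $\alpha(2-\alpha)\|\bd\|^2$. The bound on $T_{\textsf{ADMM}}$ is therefore divided by $\alpha(2-\alpha)$.
\end{remark}

\section{Conclusions}\label{sec:conclusion}
We have derived the complexity theorem of Lin, Ma, Ye and Zhang from one descent inequality and one scalar recursion, and have lowered its bound on the number of ADMM steps to $O(\|Q\|^2/\varepsilon)$. The count uses no strong convexity and no error bound, and it does not require the iterates or the central path to converge. We do not claim that the order $1/\varepsilon$ is tight. The recursion relies on the rescaling by $\sqrt\gamma$, so it does not cover the heuristic updates in the software of \cite{LMYZ} or the unscaled warm start analyzed in \cite{Deng}. It would be interesting to have an equally short analysis of those variants.

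\end{document}
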